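\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\title{The Measurement Cost of a Non-Euclidean Kernel in Gradient Projection Newton Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bregman gradient projection Newton pursuit method (BGPNP) has been applied to compressed sensing with the kernel $\frac12\|x\|^2+\frac{\beta}{p}\|x\|_p^p$, $p=3/2$. We ask how the kernel affects the number $m$ of noiseless Gaussian measurements needed to recover an $s$-sparse signal in $\R^n$. For general even separable kernels, upper and lower bounds are obtained for the value of $m$ at which the signal becomes the only stationary point. For signals with Gaussian nonzero entries, the exponent $p=5/3$ is critical. Above it, $O(s\log(n/s))$ measurements suffice. Below it, the threshold has order $s^{2(2-p)/(p-1)}\log n$, which is $s^2\log n$ for $p=3/2$. The limit law of the threshold and the error of the worst stationary point are found with exact constants. The quadratic loss also affects iterates started at zero. This is proved for Gaussian entries when every Newton step is taken, and for two-level signals under the original rules of BGPNP.
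\end{abstract}

\section{Introduction}

Compressed sensing recovers an $s$-sparse signal $x^*\in\R^n$ from observations $b=Ax^*\in\R^m$. A direct formulation is
\begin{equation}\label{P}
\min_x\ f(x)=\tfrac12\|Ax-b\|^2\quad\text{s.t.}\quad \|x\|_0\le s .
\end{equation}
For Gaussian $A$, iterative hard thresholding \cite{BD} and hard thresholding pursuit \cite{Fou} solve \eqref{P} from $O(s\log(n/s))$ measurements, whatever the sizes of the nonzero entries. Beck and Eldar \cite{BE} characterized the stationary points of hard thresholding. Cartis and Thompson \cite{CT} gave sufficient conditions for the signal to be the only such point under Gaussian measurements. Zhou \cite{Zhou} added safeguarded Newton steps and obtained the GPNP method.

These methods use the Euclidean distance. Relative smoothness \cite{BBT} allows it to be replaced by a Bregman distance. Akta\c{s} and P\i nar \cite{AP} developed stationarity conditions and algorithms for separable kernels, and Bregman relaxations of the $\ell_0$ penalty are studied in \cite{CFS}. Recently, Chen, Han, Lv and Yao \cite{CHLY} proposed BGPNP, a Bregman version of GPNP. They applied it to \eqref{P} with the kernel
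\begin{equation}\label{hb}
h_\beta(x)=\tfrac12\|x\|^2+\tfrac{2\beta}{3}\|x\|_{3/2}^{3/2},
\end{equation}
using Gaussian matrices and Gaussian nonzero entries. Small values of $\beta$ performed well, while larger values lowered the success rate. Their theorems concern convergence to a stationary point, which need not be the signal. Thus it is natural to ask: \emph{how many measurements does a non-Euclidean kernel cost?} To our knowledge, this question has not been studied.

The answer depends on the curvature of the kernel at zero. Under \eqref{hb}, a wrongly selected entry of size $\tau$ keeps its place against gradients of order $\beta\sqrt\tau$. It can therefore block a true entry much larger than itself.

We prove the following.
\begin{enumerate}
\item[(i)] For a general even separable kernel and any fixed signal, an explicit formula governs the existence of spurious stationary points (Theorems \ref{th:upper} and \ref{th:lower}). Beyond the Euclidean sufficient conditions of \cite{CT}, this covers other kernels and supplies a converse.
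\item[(ii)] For Gaussian entries and power kernels, the exponent $5/3$ is critical (Theorem \ref{th:crit}). For \eqref{hb} with step size $\alpha$, the threshold is $\frac{4\beta^4}{\pi\alpha^4}s^2\log n$ times an explicit random factor. Below it, we find the error of the worst stationary point (Theorem \ref{th:floor}).
\item[(iii)] Iterates started at zero are trapped. If every Newton step is taken, a signal with Gaussian entries is missed with probability tending to one for $s^{9/5}\le m=o(s^2)$ and polynomial $n$ (Theorem \ref{th:exact}). Under the original rules of BGPNP, we find the exact limiting recovery probability of two-level signals (Theorem \ref{th:orig}).
\end{enumerate}

Section 2 fixes the method and the model. Section 3 characterizes stationary points. Section 4 derives the thresholds, and Section 5 follows the iterates from zero.

\section{Preliminaries}

Write $[k]=\{1,\dots,k\}$ and $S=\{x:\|x\|_0\le s\}$. The norm $\|\cdot\|$ is Euclidean or spectral. The $j$-th column of $A$ is $A_j$, and $A_\Gamma$ collects the columns in $\Gamma$. Positive constants $C,c$ may change from line to line.

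\subsection{Bregman Distance and the Method}

A \emph{kernel} is a function $h(x)=\sum_i\phi(x_i)$, where $\phi$ is even and differentiable, $\phi(0)=0$, and $\phi'$ is an increasing bijection of $\R$. Put $\psi=(\phi')^{-1}$ and $D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$. The \emph{power kernels} are given by
\begin{equation}\label{power}
\phi(\tau)=\tfrac12\tau^2+\tfrac\beta p|\tau|^p,\qquad \beta>0,\quad 1<p<2 .
\end{equation}
Let $x^\Gamma$ minimize $f$ over vectors supported in $\Gamma$. Since $f$ is quadratic, this is the result of a Newton step on $\Gamma$. From $x^t\in S$, one iteration of BGPNP \cite{CHLY} proceeds as follows.
\begin{enumerate}
\item Choose
\begin{equation}\label{proj}
u^t\in\arg\min_{u\in S}\{\langle\nabla f(x^t),u\rangle+\alpha^{-1}D_h(u,x^t)\}
\end{equation}
and $\Gamma_t\supseteq\supp u^t$ with $|\Gamma_t|=s$, breaking ties by a fixed rule.
\item If $\supp x^t=\Gamma_t$ or $\|\nabla f(u^t)\|<\kappa$, compute $v^t=x^{\Gamma_t}$. Accept it if $f(v^t)\le f(u^t)-\sigma D_h(v^t,u^t)$.
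\item Set $x^{t+1}=v^t$ if a Newton step was accepted, and $x^{t+1}=u^t$ otherwise.
\end{enumerate}
The line search in \cite{CHLY} imposes a cap under which descent is automatic, so it returns a constant step. We treat this step $\alpha>0$ as a parameter and omit the halting test. The choice $\kappa=\infty$, $\sigma=0$ takes every Newton step and is called \emph{exact pursuit}.

\subsection{Key Definitions and Gaussian Facts}

The entries of $A$ are independent $N(0,1/m)$ variables; the columns are not normalized further. We label the coordinates so that $T:=\supp x^*=[s]$ and
\[
0<a_1\le\dots\le a_s,\qquad a_j=|x_j^*|,\qquad \rho_k^2=a_1^2+\dots+a_k^2 .
\]
The signal is \emph{Gaussian} if, before this labeling, its nonzero entries are independent $N(0,1)$ variables, independent of $A$. Put $g(x)=-\nabla f(x)=A^TA(x^*-x)$.

\begin{definition}
A point $x\in S$ is stationary if $u=x$ solves \eqref{proj} for $x^t=x$. It is strictly stationary if this solution is unique. A stationary point other than $x^*$ is spurious.
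\end{definition}

Let $\delta_k=\max_{|J|\le k}\|A_J^TA_J-I\|$. Then
\begin{equation}\label{sup}
\|(A^TA-I)v\|_\infty\le\delta_{\|v\|_0+1}\|v\| .
\end{equation}
We use the following standard facts.
\begin{enumerate}
\item[(G1)] For fixed $J$ with $|J|=k\le m$, the singular values of $A_J$ lie within $(\sqrt k+\tau)/\sqrt m$ of $1$ with probability at least $1-2e^{-\tau^2/2}$ \cite[Chapter 9]{FR}. Hence, with probability $1-O(1/n)$, we have $\delta_k\le C\sqrt{k\log(en/k)/m}$ for all $k\le n$ with $k\log(en/k)\le m$.
\item[(G2)] If $v$ is uniform on the unit sphere of a $d$-dimensional subspace, then $\Prob(|v_i|>\tau)\le2e^{-d\tau^2/2}$.
\item[(G3)] Suppose a centered isotropic Gaussian vector is observed through successive linear maps, each determined by the earlier observations. Given the observations, its projection onto the common null space is centered isotropic Gaussian there, with unchanged variance. This is the conditioning method of \cite{Bol,BM}.
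\end{enumerate}
For $z=A^Tb$, Gaussian regression of $A_j$ on $b$ gives
\begin{equation}\label{first}
z_j=x_j^*\|b\|^2/\|x^*\|^2+N_j .
\end{equation}
Given $b$, each $N_j$ is centered Gaussian with variance at most $\|b\|^2/m$. For $j>s$ these variables are independent and have exactly that variance.

\section{Characterizations of the Projection and of Stationary Points}

The first lemma specializes the sorting rule of \cite{AP}. Its Euclidean case is in \cite{BE}.

\begin{lemma}\label{lem:sort}
The solutions of \eqref{proj} are obtained by keeping $s$ entries of largest magnitude of $w=\nabla h(x^t)+\alpha g(x^t)$ and applying $\psi$. A point with $\|x\|_0<s$ is stationary iff $g(x)=0$. A point with support $\Gamma$ of size $s$ is stationary iff
\begin{equation}\label{stat}
g_\Gamma(x)=0,\qquad \min_{i\in\Gamma}|x_i|\ge\psi(\alpha\|g(x)\|_\infty).
\end{equation}
Strict inequality in \eqref{stat} gives strict stationarity.
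\end{lemma}

\begin{proof}
Problem \eqref{proj} minimizes $h(u)-\langle w,u\rangle$. On a fixed index set $\Gamma$ the minimum is $-\sum_{i\in\Gamma}\phi^*(w_i)$, attained at $u_i=\psi(w_i)$. The conjugate $\phi^*$ is even and strictly increasing on $[0,\infty)$, which proves the sorting rule. The rule returns $x$ exactly when $g(x)$ vanishes on a kept set containing $\supp x$ and $\alpha|g_j|\le|\phi'(x_i)|$ for every kept $i$ and discarded $j$. The remaining claims follow.
\end{proof}

The next lemma adapts the descent argument of \cite{CHLY}.

\begin{lemma}\label{lem:desc}
Let $h$ be a power kernel, $\delta_{2s}<1$ and $\alpha(1+\delta_{2s})<1$. For any $\sigma\ge0$ and $0<\kappa\le\infty$, the values $f(x^t)$ are nonincreasing, the iterates are bounded, and all accumulation points are stationary. If there is no spurious point, then $x^t\to x^*$.
\end{lemma}

\begin{proof}
Compare $u^t$ with $x^t$ in \eqref{proj} and use $D_h(u,x)\ge\frac12\|u-x\|^2$. This gives
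\[
f(x^{t+1})\le f(u^t)\le f(x^t)-\tfrac12(\alpha^{-1}-1-\delta_{2s})\|u^t-x^t\|^2 .
\]
Thus $u^t-x^t\to0$. Boundedness follows from $2f(x)\ge(1-\delta_{2s})\|x-x^*\|^2$ on $S$. Passing to the limit in \eqref{proj} proves stationarity.
\end{proof}

For $|\Gamma|=s$, denote the missed and wrong indices by $M=T\setminus\Gamma$ and $W=\Gamma\setminus T$. Put $r=|M|=|W|$ and $\rho=\|x_M^*\|$.

\begin{lemma}\label{lem:ls}
Let $\delta=\delta_{2s}\le1/2$, $\Gamma\ne T$, $x=x^\Gamma$, $e=x^*-x$ and $g=g(x)$. Then
\[
\|g_M-x^*_M\|\le\delta\rho,\qquad \|e_\Gamma\|\le2\delta\rho .
\]
If $P$ projects onto the orthogonal complement of the columns in $T\setminus M$, then
\[
x_W=(A_W^TPA_W)^{-1}A_W^TPb .
\]
Both $\|Pb\|^2/\rho^2$ and the eigenvalues of $A_W^TPA_W$ lie in $[1-\delta,1+\delta]$.
\end{lemma}

\begin{proof}
Since $g_\Gamma=0$ and $\|(g-e)_{\Gamma\cup T}\|\le\delta\|e\|$, we have
\[
\|e_\Gamma\|^2+\|g_M-x_M^*\|^2\le\delta^2(\|e_\Gamma\|^2+\rho^2).
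\]
This proves the first two bounds. Eliminating the variables in $T\setminus M$ gives the formula for $x_W$. For $v$ supported in $M$ or $W$, the number $\|PAv\|^2$ is the minimum of $\|A(v-v')\|^2$ over $v'$ supported in $T\setminus M$. It therefore lies between $(1-\delta)\|v\|^2$ and $(1+\delta)\|v\|^2$.
\end{proof}

\section{Measurement Thresholds}

\subsection{General Kernels}

For $k\in[s]$ define
\begin{gather*}
\Lambda_k=\rho_k^2\log(n/k)+\min\{2\rho_k^2\log k,\ ka_k^2\},\\
\underline m_k(\alpha)=\frac{2\rho_k^2\log(n/k)}{\psi(\alpha a_k)^2},\qquad
\overline m_k(\alpha)=\frac{2\Lambda_k}{\psi(\alpha a_k)^2}.
\end{gather*}
In this subsection the signal is fixed, $\varepsilon\in(0,1/2)$, and the constants in the statements depend only on $\varepsilon$. The events constructed do not depend on $h$ or $\alpha$.

We first restrict the possible spurious points. As in \cite{TG,CT}, we use the independence of the columns outside $T$ from those in $T$.

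\begin{theorem}\label{th:upper}
Let $n\ge Cs$ and $m\ge Cs\log(n/s)$. With probability at least $1-Cn^{-c}$, every spurious point $x$ admits $k\in[s]$ such that
\begin{gather*}
m\le(1+\varepsilon)\,\overline m_k((1-\varepsilon)\alpha),\\
|T\setminus\supp x|\le(1+\varepsilon)k,\qquad \|x-x^*\|\le(1+\varepsilon)\rho_k .
\end{gather*}
\end{theorem}

\begin{proof}
Choose $\eta>0$ small in terms of $\varepsilon$. By (G1) we may assume $\delta_{2s}\le\eta^2$. For fixed nonempty $M\subseteq T$, with $P$ as in Lemma \ref{lem:ls}, the variables
\[
\zeta_i^M=\sqrt m\,\langle A_i,Pb\rangle/\|Pb\|,\qquad i>s,
\]
are independent standard normals.

Fix $r\in[s]$ and a power of two $K\ge\max\{1,r/2\}$. Put $X=nK/r^2\ge n/(2r)$. The number of pairs $(M,W)$ of size $r$ with $|M\setminus[K]|\le\eta r$ is at most
\[
\binom nr\binom{K+r}r\sum_{j\le\eta r}\binom sj
\le\Big(\frac{en}r\Big)^r\Big(\frac{3eK}r\Big)^r\Big(\frac{es}{\eta r}\Big)^{\eta r}
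\le(3e^3X^{1+\eta})^r .
\]
The mean of $\exp((1-\eta)\|\zeta_W^M\|^2/2)$ is $\eta^{-r/2}$. By Markov's inequality, all these pairs satisfy
\begin{equation}\label{union}
\|\zeta_W^M\|^2\le2\,\frac{1+3\eta}{1-\eta}\,r\log X
\end{equation}
except with probability $(3e^3\eta^{-1/2}X^{-2\eta})^r$. For large $n/s$ this is at most $2^{-r}X^{-\eta}$. The sum over $K$ and $r$ is $O(n^{-\eta})$, so we may assume \eqref{union} throughout.

Let $x$ be spurious. Then $g=g(x)\ne0$, so $x=x^\Gamma$ with $|\Gamma|=s$ and $\Gamma\ne T$. Let $k$ count the indices $j\in T$ with $(1-\eta)a_j\le\|g\|_\infty$. For $j\in M\setminus[k]$ we have $|g_j-x_j^*|\ge\eta a_j$. Lemma \ref{lem:ls} therefore gives $\|x^*_{M\setminus[k]}\|\le\eta\rho$. These are the largest entries of $x_M^*$, so $|M\setminus[k]|\le\eta^2r$. Consequently,
\begin{equation}\label{kr}
k\ge(1-\eta^2)r>0,\qquad (1-\eta^2)\rho^2\le\min\{\rho_k^2,ra_k^2\}.
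\end{equation}
Together with Lemma \ref{lem:ls}, this proves the last two assertions.

Take the power of two $K\in[k,2k)$. Then $\log X\le\log(2n/k)+2\log_+(k/r)$, and $2r\log_+(k/r)\le k$. By Lemma \ref{lem:ls}, \eqref{union} and \eqref{kr},
\[
\min_{i\in W}x_i^2\le\frac{\|x_W\|^2}r\le(1+O(\eta))\frac{2\rho^2\log X}m\le(1+\varepsilon)\frac{2\Lambda_k}m .
\]
By \eqref{stat}, the left side is at least $\psi((1-\varepsilon)\alpha a_k)^2$. This proves the first assertion.
\end{proof}

The converse requires control of every coordinate of a candidate point.

\begin{theorem}\label{th:lower}
Fix $k\in[s]$. Let $n\ge Cs$ and
\begin{equation}\label{range}
C\Big(k+\frac s{\log(n/k)}\Big)\log n\le m\le(1-\varepsilon)\,\underline m_k((1+\varepsilon)\alpha).
\end{equation}
With probability at least $1-Cn^{-c}$, there is a strictly stationary point $x$ with $T\setminus\supp x=[k]$. In particular, $\|x-x^*\|\ge\rho_k$.
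\end{theorem}

\begin{proof}
Choose $\eta$ small in terms of $\varepsilon$, and then choose the constant in the hypotheses large. Below, $C_0$ denotes absolute constants, and each probabilistic estimate fails with probability $O(n^{-\eta})$.

Put $M=[k]$, $y=A_Mx_M^*$ and $\ell=\log(n/k)$. Then $\|y\|/\rho_k\in[1-\eta,1+\eta]$. For $i>k$ write
\[
A_i=m^{-1/2}\zeta_i\,y/\|y\|+A_i',\qquad A_i'\perp y .
\]
Given $y$, the standard normals $\zeta_i$ and the Gaussian vectors $A_i'$ are all independent. Let $W$ index the $k$ largest $|\zeta_i|$ with $i>s$. Set $\Gamma=(T\setminus M)\cup W$ and $x=x^\Gamma$.

The number of $i>s$ with $|\zeta_i|\ge(1-\eta)\sqrt{2\ell}$ is binomial with mean at least $2k(n/k)^\eta$. Chebyshev's inequality and union bounds, using $k\ell\ge\log n$, give
\[
\min_{i\in W}|\zeta_i|\ge(1-\eta)\sqrt{2\ell},\qquad
\|\zeta\|_\infty\le2\sqrt{\log n},\qquad
\|\zeta_\Gamma\|^2\le C_0(s+k\ell).
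\]

We first bound the active entries. Put $Q=(A'_\Gamma)^TA'_\Gamma$. The normal equations and the Sherman--Morrison formula give
\begin{equation}\label{SM}
(x-x^*)_\Gamma=\frac{\|y\|}{\sqrt m}\,\frac{Q^{-1}\zeta_\Gamma}{1+\zeta_\Gamma^TQ^{-1}\zeta_\Gamma/m}.
\end{equation}
Given $(y,\zeta)$, the law of $Q$ is invariant under orthogonal conjugation. By (G1), $\|Q^{-1}-I\|\le C_0\sqrt{(s+\log n)/m}$. Write $Q^{-1}\zeta_\Gamma=\gamma\zeta_\Gamma+v$ with $v\perp\zeta_\Gamma$. Then $|\gamma-1|\le\eta$, and $v$ is rotation invariant in $\zeta_\Gamma^\perp$. By (G2) and \eqref{range},
\[
\|v\|_\infty^2\le C_0\|v\|^2\min\Big\{1,\frac{\log n}s\Big\}
\le C_0\frac{(s+k\ell)\log n}m\le\eta^2\ell .
\]
The denominator of the last fraction in \eqref{SM} lies in $[1,1+\eta]$. Hence
\begin{equation}\label{active}
|x_i|\ge(1-O(\eta))\rho_k\sqrt{2\ell/m}
\end{equation}
for $i\in W$. Moreover, $\rho_k\sqrt{\log n/m}\le\eta a_k$ by \eqref{range}. Thus $|x_i|\ge(1-O(\eta))a_k$ for $i\in T\setminus M$, and \eqref{active} holds on all of $\Gamma$.

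We next bound $g=A^TR$, where $R=b-Ax$. The vector $R$ is an orthogonal projection of $y$, so $\|R\|\le\|y\|$. It depends only on $y$ and the columns outside $M$. For $i\in M$, the vector $A_i-x_i^*y/\rho_k^2$ is independent of these variables and has covariance at most $I/m$. For $i\notin\Gamma\cup M$, the vector $A_i'$ is independent of $R$ given $(y,\zeta)$. Therefore
\[
\|g\|_\infty\le a_k\|y\|^2/\rho_k^2+4\|y\|\sqrt{\log n/m}\le(1+\varepsilon)a_k .
\]
By \eqref{range}, the right side of \eqref{active} exceeds $\psi((1+\varepsilon)\alpha a_k)$ for small $\eta$. Lemma \ref{lem:sort} completes the proof.
\end{proof}

\begin{remark}
If $n\ge s^{1+c}$, then $\overline m_k\le(1+2/c)\underline m_k$, so the two criteria agree up to constants for every signal. If $\phi'(\tau)/\tau$ is bounded and $\alpha$ is fixed, then $\overline m_k=O(s\log(n/s))$, as in the Euclidean case. If this ratio is unbounded, a suitable choice of $a_1$ makes $\underline m_1$ arbitrarily large.
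\end{remark}

\subsection{The Critical Exponent}

Fix a power kernel \eqref{power} and $\alpha>0$. Let the signal be Gaussian and let $s\to\infty$. Let $E_1<E_2<\cdots$ be the arrival times of a Poisson process of rate one. Define
\begin{gather*}
q=\frac1{p-1},\qquad
m_0=2\Big(\frac\beta\alpha\Big)^{2q}\Big(\frac{2s^2}\pi\Big)^{q-1}\log n,\\
Y=\sup_{k\ge1}\frac{E_1^2+\dots+E_k^2}{E_k^{2q}} .
\end{gather*}
If $p<5/3$, then $q>3/2$ and the terms defining $Y$ tend to zero almost surely. The supremum is then attained, so $Y$ is positive, finite and has no atoms.

\begin{theorem}[Critical exponent]\label{th:crit}
Let $\mathcal U$ be the event that $x^*$ is the only stationary point. There is $C=C(p,\alpha,\beta)$ such that the following statements hold for $n\ge Cs$.
\begin{enumerate}
\item[\rm(i)] If $p>5/3$ and $m\ge Cs\log(n/s)$, then $\Prob(\mathcal U)\to1$. If $p=5/3$, the same holds when $m/(s\log n)\to\infty$.
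\item[\rm(ii)] If $p<5/3$ and $C(s+\log n)\le m=o(m_0)$, then $\Prob(\mathcal U)\to0$.
\item[\rm(iii)] If $p<5/3$, $n/s\to\infty$ and $m/m_0\to\lambda\in(0,\infty]$, then
\[
\Prob(\mathcal U)\to\Prob(Y\le\lambda).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F$ be the distribution function of $|N(0,1)|$. We couple the signals for all $s$ by the order-statistics representation
\begin{equation}\label{order}
F(a_k)=E_k/E_{s+1}.
\end{equation}
We argue conditionally on $(E_k)$, with $E_k/k\to1$, and conclude by bounded convergence.

For $\tau>0$ we have $F(\tau)\le\tau$ and $\psi(\tau)\ge c\min\{\tau,\tau^q\}$. As $\tau\downarrow0$, we have $F(\tau)\sim\sqrt{2/\pi}\,\tau$ and $\psi(\tau)\sim(\tau/\beta)^q$. Also $\psi(\gamma\tau)\le\gamma^q\psi(\tau)$ for $\gamma\ge1$. Thus replacing $\alpha$ by $(1\pm\varepsilon)\alpha$ changes $\underline m_k$ and $\overline m_k$ by factors $1+O(\varepsilon)$, and we suppress this argument. Since $\Lambda_k\le2ka_k^2\log(n/k)$,
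\begin{equation}\label{dom}
\overline m_k\le Ck\log(n/k)\,(E_{s+1}/E_k)^{2q-2}.
\end{equation}

(i) For large $s$, \eqref{dom} gives
\[
\frac{\overline m_k}{s\log(n/s)}\le C\Big(\frac ks\Big)^{3-2q}\Big(1+\log\frac sk\Big)\Big(\frac k{E_k}\Big)^{2q-2}.
\]
If $q<3/2$, the right side tends to zero for each fixed $k$. Since $k/E_k\le2$ for all but finitely many $k$, its maximum is eventually bounded by a deterministic constant. If $q=3/2$, then \eqref{dom} gives $\max_k\overline m_k\le Cs\log n\,\sup_k(k/E_k)$. In both cases Theorem \ref{th:upper} applies.

(ii) For fixed $k$ we have $sa_k\to\sqrt{\pi/2}\,E_k$. Hence
\begin{equation}\label{fixed}
\lim\frac{\underline m_k}{m_0}=\lim\frac{\overline m_k}{m_0}=\frac{E_1^2+\dots+E_k^2}{E_k^{2q}} .
\end{equation}
Apply Theorem \ref{th:lower} with $k=1$.

(iii) By \eqref{dom}, $\overline m_k/m_0\le Ck/E_k^{2q-2}$ for all large $s$, and this bound tends to zero with $k$. Together with \eqref{fixed}, it gives $\max_k\overline m_k/m_0\to Y$. If $Y<\lambda$, Theorem \ref{th:upper} with small $\varepsilon$ excludes spurious points. If $Y>\lambda$, Theorem \ref{th:lower} produces one at an index attaining $Y$. The lower bounds on $m$ in both theorems hold because $m/(s\log n)\to\infty$.
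\end{proof}

The next result describes the worst stationary point below the threshold.

\begin{theorem}[Error floor]\label{th:floor}
Let $p<5/3$, $n/s\to\infty$, $m/(s\log n)\to\infty$ and $m=o(m_0)$. Let $k_*\in[1,s]$ solve
\[
H(k_*)=m,\qquad H(k)=\frac{m_0\,k^{3-2q}\log(n/k)}{3\log n}.
\]
With maxima taken over all stationary points,
\[
\frac{\max|T\setminus\supp x|}{k_*}\to1,\qquad
\frac{s\max\|x-x^*\|}{k_*^{3/2}}\to\sqrt{\frac\pi6}
\]
in probability.
\end{theorem}

\begin{proof}
The function $H$ is decreasing, and the hypotheses give $k_*\to\infty$ and $k_*/s\to0$. Along any sequence with $k\to\infty$ and $k/s\to0$, \eqref{order} yields
\[
a_k\sim\sqrt{\frac\pi2}\,\frac ks,\qquad \rho_k^2\sim\frac{\pi k^3}{6s^2},\qquad \underline m_k\sim\overline m_k\sim H(k).
\]
If $k/s$ is bounded below, then $\overline m_k=O(s\log n)=o(m)$ by \eqref{dom}. Fix $\gamma>1$. Since $H(\gamma k)\le\gamma^{3-2q}H(k)$, we obtain
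\[
\max_{k\ge\gamma k_*}\overline m_k\le(\gamma^{3-2q}+o(1))m,\qquad
\underline m_{\lfloor k_*/\gamma\rfloor}\ge(\gamma^{2q-3}-o(1))m .
\]
Apply Theorems \ref{th:upper} and \ref{th:lower} with small $\varepsilon$, and let $\gamma\downarrow1$.
\end{proof}

\begin{remark}
For the kernel \eqref{hb},
\[
m_0=\frac{4\beta^4}{\pi\alpha^4}\,s^2\log n,\qquad
k_*=\frac{4\beta^4}{3\pi\alpha^4}\,\frac{s^2\log(n/k_*)}m .
\]
Every fixed $\beta>0$ therefore changes the dependence on $s$ from linear to quadratic. The factor $\beta^4$ keeps the effect small at moderate sizes when $\beta$ is small, which is consistent with the experiments of \cite{CHLY}.
\end{remark}

\section{Recovery from the Zero Initial Point}

In this section $h=h_\beta$, $x^0=0$, and $\beta>0$ and $\alpha\in(0,1)$ are fixed. By Lemma \ref{lem:desc} and Theorem \ref{th:crit}, a Gaussian signal is recovered with probability tending to one if $n/s\to\infty$ and $m/(s^2\log n)\to\infty$. We now show that the iterates fail below the quadratic scale.

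\subsection{Exact Pursuit}

\begin{theorem}\label{th:exact}
Let the signal be Gaussian and $s\to\infty$. Suppose that $s^{9/5}\le m\le n\le s^{O(1)}$ and $m=o(s^2)$. With probability tending to one, exact pursuit never selects the smallest nonzero entry of $x^*$. In particular, it does not converge to $x^*$.
\end{theorem}

\begin{proof}
Fix a large $D$ and condition on a signal with $s/2\le\|x^*\|^2\le2s$ and
\begin{equation}\label{signal}
a_k-a_1\ge\frac{k-1}{Ds}\quad(k\le s),\qquad a_k\le\frac{Dk}s\quad(k\le s/2).
\end{equation}
By \eqref{order}, the limit inferior of the probability of these conditions tends to one as $D\to\infty$. It is therefore enough to treat such signals. Constants may depend on $D$, and $\tilde O$ hides powers of $\log s$.

Let $M_t,W_t,r_t$ belong to $\Gamma_t$, and put $\bar a_t=\max_{j\in M_t}a_j$. For a small constant $c_0\in(0,1/2]$, call $\Gamma_t$ \emph{regular} if
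\[
1\in M_t,\qquad a_j\ge c_0\bar a_t\quad(j\in T\cap\Gamma_t),
\]
and, when $t\ge1$, $\Gamma_{t-1}$ is regular, $M_t\subseteq M_{t-1}$ and $W_t\subseteq W_{t-1}$. We prove that all supports are regular.

\emph{Step 1: the first support.}
The set $\Gamma_0$ indexes the $s$ largest entries of $|z|=|A^Tb|$. Put $\omega=\|x^*\|\sqrt{\log s/m}$. The following estimates hold with probability tending to one.

In \eqref{first} we have $\|b\|/\|x^*\|=1+o(1)$ and $\max_j|N_j|\le C_1\omega$, with $C_1\ge1$. A missed index is beaten by a wrong one, so $\bar a_0\le3C_1\omega$. Thus
\[
r_0\le\bar r:=\#\{j:a_j\le3C_1\omega\}=\tilde O(s^{0.6}).
\]
A union bound gives $\max_{j\le\bar r}|N_j|\le1.2\,\omega$. Each $j>s$ independently has $|z_j|\ge1.4\,\omega$ with conditional probability $s^{-0.98+o(1)}$. Since $n\ge s^{1.8}$, more than $\bar r$ of them do. At most $\bar r$ are selected, so every selected index has $|z_j|\ge1.4\,\omega$. Hence $a_j\ge0.1\,\omega$ on $T\cap\Gamma_0$. As $a_1=o(\omega)$, the set $\Gamma_0$ is regular with $c_0=1/(30C_1)$.

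Let $\mathcal E$ be the event on which these estimates and the bounds on $\delta_k$ in (G1) hold.

\emph{Step 2: estimates at a regular support.}
Put $B=T\cap\Gamma_0$ and $U=M_0\cup W_0$. Let $P$ project onto the orthogonal complement of the columns in $B$, and set $Q=A_U^TPA_U$. On $\mathcal E$, the Schur complement formula gives
\[
\|Q-I\|\le\delta_{2\bar r}+2\delta_{2s}^2\le\varepsilon_0
\]
for a deterministic $\varepsilon_0=\tilde O(s^{-0.6})$. Put $\theta=\varepsilon_0\sqrt{\bar r}=\tilde O(s^{-0.3})$.

Let $\Gamma=\Gamma_t$ be regular, drop the subscript $t$, and write $x=x^\Gamma$. Apply \eqref{sup} separately to the parts of $x^*-x$ on $M$ and on $\Gamma$. Lemma \ref{lem:ls} gives
\begin{equation}\label{noise}
\|g(x)-(x^*-x)\|_\infty\le\varepsilon_0\rho\le\theta\bar a .
\end{equation}
With $J=\Gamma\setminus B\subseteq U$, the normal equations read $(x-x^*)_J=Q_{JJ}^{-1}Q_{JM}x_M^*$. Therefore
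\begin{equation}\label{lin}
\|x_W-\xi^t\|\le2\varepsilon_0^2\sqrt r\,\bar a,\qquad \xi^t:=A_W^TPA_Mx_M^* .
\end{equation}

\emph{Step 3: regularity persists unless many entries of $\xi^t$ are small.}
Work on $\mathcal E$. For $j\in T\cap\Gamma$, \eqref{noise} and $\bar a\to0$ give
\[
\phi'(|x_j|)\ge\beta\sqrt{(c_0-\theta)\bar a}>\alpha(1+\theta)\bar a\ge\alpha\|g\|_\infty .
\]
By Lemma \ref{lem:sort}, no true index leaves.

Suppose first that every entering index $l$ has $|x_l^*|>a_1+3\theta\bar a$. Then neither index $1$ nor a wrong index enters. Any remaining missed index $j$ has $|g_j|\le|g_l|$, so $a_j\le a_l+2\theta\bar a\le2a_l$. Hence $\Gamma_{t+1}$ is regular.

Otherwise an index $l$ with $|x_l^*|\le a_1+3\theta\bar a$ enters, and $|g_l|\le a_1+4\theta\bar a$. Every $j\in M$ with $a_j>a_1+5\theta\bar a$ then enters as well. At least $r-N+1$ indices enter, where $N=\#\{j:a_j\le a_1+5\theta\bar a\}$. Regularity gives $c_0\bar a\le a_{r+1}\le2Dr/s$. By \eqref{signal},
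\[
N-1\le5Ds\theta\bar a\le C\theta r\le r/2 .
\]
Thus at least $r/2$ wrong indices leave. Each satisfies $\beta\sqrt{|x_i|}\le\alpha|g_l|$, and so $|x_i|\le C(a_1^2+\theta^2\bar a^2)$. By \eqref{lin}, at most $r/4$ entries of $x_W-\xi^t$ exceed $4\varepsilon_0^2\bar a$ in magnitude. Moreover,
\[
\sqrt m\,a_1=o(1),\qquad \sqrt m\,\theta^2\bar a=\tilde O(s^{-0.1}),\qquad \sqrt m\,\varepsilon_0^2=\tilde O(s^{-0.2}).
\]
Hence, for a deterministic $\eta=o(1)$, regularity can be lost only if
\begin{equation}\label{small}
\#\{i\in W_t:|\xi_i^t|\le\eta\,\bar a_t/\sqrt m\}\ge r_t/4 .
\end{equation}

\emph{Step 4: \eqref{small} is unlikely to occur.}
If a support repeats in consecutive iterations, it remains fixed. So we need only consider $t=0$ and regular supports with $M_t\subsetneq M_{t-1}$. We claim that, given observations that determine $\Gamma_t$, the vector $\xi^t$ is Gaussian, and that on $\mathcal E$ its covariance satisfies
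\begin{equation}\label{cov}
\Sigma_t\succeq c\,\bar a_t^2I/m .
\end{equation}
On $\mathcal E$ we have $\|Pb\|\le2\sqrt{\bar r}\,\bar a_0=o(1)$ and $\|b\|\ge c\sqrt s$.

For $t=0$, condition on $A_T$ and $z$. The entries $\xi_i^0=\langle A_i,Pb\rangle$ are independent with variance
\begin{equation}\label{var}
m^{-1}\|Pb\|^2\big(1-\|Pb\|^2/\|b\|^2\big).
\end{equation}
Lemma \ref{lem:ls} gives \eqref{cov}.

For $t\ge1$, first observe $b$, the columns outside $T$, and $A^Tb$. Then, for $j=0,\dots,t-1$ in turn, observe the columns in $\Gamma_j$, followed by $A^TR_j$, where $R_j=b-Ax^{\Gamma_j}$. Each observation is linear in $A$, with coefficients determined by earlier observations. Together they determine $\Gamma_t$ and $PA_{W_t}$.

Let $V=\operatorname{span}\{b,R_0,\dots,R_{t-1}\}$. The common null space consists of the matrices $X$ that vanish outside the columns $M_{t-1}$ and satisfy $Xx^*=0$ and $X^TV=\{0\}$. Put $\rho'=\|x^*_{M_t}\|$ and $\rho''=\|x^*_{M_{t-1}\setminus M_t}\|$. By (G3), $\xi^t$ is conditionally Gaussian with
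\[
\Sigma_t=\frac{(\rho'\rho'')^2}{m\,((\rho')^2+(\rho'')^2)}\,(PA_{W_t})^T(I-P_V)(PA_{W_t}),
\]
where $P_V$ projects onto $V$. Regularity gives $\rho',\rho''\ge c_0\bar a_t$.

Every earlier residual is orthogonal to the columns in $B\cup W_t$, and hence to $PA_{W_t}$. Let $b'$ be the component of $b$ orthogonal to these residuals. Then $\|b'\|\ge\|(I-P)b\|$ and $(PA_{W_t})^Tb'=(PA_{W_t})^TPb$. On $\mathcal E$ it follows that
\[
\|P_VPA_{W_t}\|\le2\|Pb\|/\|(I-P)b\|=o(1).
\]
Since $Q\succeq(1-\varepsilon_0)I$, this proves \eqref{cov}.

Both regularity and the validity of \eqref{cov} are determined by the observations, so no conditioning on $\mathcal E$ is needed. When they hold, a Gaussian density bound and a union bound over subsets show that \eqref{small} has conditional probability at most $2^{r_t}(C\eta)^{r_t/4}$. Each value of $r_t$ occurs at most once among the supports under consideration. The probability of ever losing regularity is therefore at most
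\[
\Prob(\mathcal E^c)+\sum_{r\ge1}2^r(C\eta)^{r/4}=o(1).\qedhere
\]
\end{proof}

\subsection{The Original Switching and Acceptance Rules}

The last theorem keeps $\kappa$ and $\sigma$ fixed. It includes the values $\kappa=10^{-2}$, $\sigma=10^{-4}$ and $\beta\le1$ used in \cite{CHLY}.

\begin{theorem}\label{th:orig}
Fix $0<\kappa<\infty$ and $0<\sigma<3/(3+4\beta)$. Let $s\to\infty$, $n\ge2s$ and $m/(s\log n)\to\infty$. Suppose that $a_2=\dots=a_s=1$ and $a_1\sqrt m\to\lambda\in[0,\infty)$. Then
\[
\Prob(x^t\to x^*)\ \longrightarrow\ \Prob\big(|N(0,1)|\le\alpha^2\lambda/\beta^2\big).
\]
In particular, if $a_1=1/s$ and $m=o(s^2)$, the recovery probability tends to zero.
\end{theorem}

\begin{proof}
Put $B=T\setminus\{1\}$ and $\omega=\sqrt{2s\log n/m}\to0$. Order estimates are understood in probability. We have $\delta:=\delta_{2s}=O(\omega)$ and $a_1=o(\omega)$. By symmetry, assume $x_1^*=a_1$.

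By \eqref{first}, $\|z_B-x_B^*\|_\infty=o(1)$, $z_1=o(\omega)$ and $\max_{j>s}|z_j|=(1+o(1))\omega$. If $i$ attains this maximum, then $\Gamma_0=B\cup\{i\}$. Put $\gamma=\psi(\alpha)\in(0,1)$, and let $v=\psi(\alpha z_B)-\gamma x_B^*$, extended by zero. Since $\psi$ is $1$-Lipschitz and $|u_i^0|=O(\omega^2)$,
\[
\|v\|_\infty=o(1),\qquad \|u^0-\gamma x^*-v\|=o(\omega).
\]

For $l\in[n]$, define $v^{(l)}$ in the same way as $v$, but on $B\setminus\{l\}$ and with $b-x_l^*A_l$ in place of $b$. Then $Av^{(l)}$ is independent of $A_l$, and $\|v_{B\setminus\{l\}}-v^{(l)}\|\le\delta$. Uniformly in $l$, we have $\|Av^{(l)}\|=o(\sqrt s)$, and a Gaussian union bound gives
\[
((A^TA-I)v)_l=(\|A_l\|^2-1)v_l+\langle A_l,Av^{(l)}\rangle+O(\delta^2)=o(\omega).
\]
Consequently,
\[
\|g(u^0)-(1-\gamma)z+v\|_\infty=o(\omega).
\]
In particular $\|g(u^0)\|\to\infty$, so no Newton step is tried and $x^1=u^0$.

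At the next projection, $w_j=\alpha(2-\gamma)x_j^*+o(1)$ on $B$, and $|w_i|=\alpha(2-\gamma+o(1))\omega$. All other entries have magnitude at most $\alpha(1-\gamma+o(1))\omega$. Hence $\Gamma_1=\Gamma_0=\supp x^1$, and the Newton step is tried. We have
\[
\|u^1-\gamma'x^*\|_\infty=o(1),\qquad \gamma'=\psi(\alpha(2-\gamma))\le\gamma+\alpha(1-\gamma)<1 .
\]
Also $\|v^1-x^*\|\le2a_1$ by Lemma \ref{lem:ls}. Thus
\[
f(u^1)-f(v^1)=\big(\tfrac12(1-\gamma')^2+o(1)\big)s,\qquad
D_h(v^1,u^1)=(D_\phi(1,\gamma')+o(1))s .
\]
Since $\phi''$ decreases on $(0,\infty)$, Taylor's formula gives $D_\phi(1,\gamma')\le(1-\gamma')^2\phi(1)$. The hypothesis on $\sigma$ says that $\sigma\phi(1)<1/2$. The step is therefore accepted, and the iterate $x^2$ equals $\hat x:=x^{\Gamma_0}$.

By Lemma \ref{lem:ls} and \eqref{sup}, $g_1(\hat x)=(1+o(1))a_1$, and all other gradient entries are $o(a_1)$. Moreover, $\hat x_i=(1+o(1))\langle A_i,Pb\rangle$, where $P$ projects off the columns in $B$. Given $A_T$ and $z$, this inner product is Gaussian. Its mean is $z_i\|Pb\|^2/\|b\|^2=o(a_1/\sqrt m)$, and its variance is \eqref{var}. Hence
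\[
\frac{\sqrt m\,\hat x_i}{a_1}\Rightarrow N(0,1),\qquad
\frac{\sqrt m\,\psi(\alpha g_1(\hat x))}{a_1}\to\frac{\alpha^2\lambda}{\beta^2}.
\]

If $|\hat x_i|>\psi(\alpha g_1(\hat x))$, then $\hat x$ is strictly stationary and the iterates stay there.

If the reverse strict inequality holds, then $\Gamma_2=T$ and the first entry of $x^3$ is positive. By descent, $\|x^t-x^*\|\le2a_1$ for $t\ge2$. Suppose that $x^t$ is supported in $T$ and $x_1^t>0$. The entries of $w$ on $B$ are bounded away from zero, and \eqref{sup} gives
\[
w_1\ge\phi'(x_1^t)+\alpha(a_1-x_1^t)-2\alpha\delta a_1\ge\alpha(1-2\delta)a_1>2\alpha\delta a_1\ge\max_{j>s}|w_j| .
\]
Thus $\Gamma_t=T$ and $u_1^t>0$, while a Newton step returns $x^*$. By induction all later iterates are supported in $T$. The only stationary point supported in $T$ is $x^*$, so Lemma \ref{lem:desc} gives $x^t\to x^*$.

Equality between $|\hat x_i|$ and $\psi(\alpha g_1(\hat x))$ has probability tending to zero. This completes the proof.
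\end{proof}

\section{Conclusions}

The curvature of a Bregman kernel at zero has a cost in measurements. For Gaussian signals, power kernels with $p>5/3$ retain the Euclidean order. For $p<5/3$, polynomially more measurements are needed before stationarity implies recovery, and for $p=3/2$ the threshold has order $s^2\log n$.

The results on iterates cover a narrower range than those on stationary points. For Gaussian signals, failure from zero is proved for exact pursuit with $s^{9/5}\le m=o(s^2)$. We have not determined its behavior for smaller $m$, or the recovery probability of such signals when $\sigma>0$ and $\kappa<\infty$ are fixed.

\end{document}
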